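# Exact Stability Thresholds for Maximizing the Ratio of Split to Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ objects in a metric space, the MRSD problem asks for a partition into $k$ clusters that maximizes the ratio of the minimum split to the maximum diameter. Wang and Chen gave a factor 2 approximation algorithm for it. We determine how far this guarantee can be improved on $\gamma$-stable instances, whose optimal partition stays the unique optimum when each dissimilarity is increased by a factor of at most $\gamma$. For every $k\ge4$ there is a sharp threshold at $\gamma=\sqrt{1+\sqrt3}\approx1.653$. At and above it, the algorithm of Wang and Chen returns the optimal partition. Below it, no polynomial-time algorithm beats the factor 2 unless NP = RP. When $k$ is part of the input, the lower bound holds even for points in the plane under the Manhattan distance. For $k=3$ the same jump from factor 2 to exact solution occurs at $\gamma=\sqrt2$, with a different algorithm.

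## 1. Introduction

A good clustering has homogeneous clusters that are well separated from one another. The largest dissimilarity inside a cluster, the *diameter*, measures the first property. The smallest dissimilarity between two clusters, the *split*, measures the second. Single-linkage clustering maximizes the split exactly [Delattre & Hansen, 1980]. In a metric space the diameter can be minimized within a factor of 2 [Gonzalez, 1985], and improving this factor is NP-hard even in the Manhattan plane [Feder & Greene, 1988].

The ratio of split to diameter goes back to Dunn [1974] as a validity index. Wang and Chen [2012] studied its maximization under the name MRSD. They solved the case $k=2$ exactly. For $k\ge3$ they proved NP-hardness and gave an $O(n^3)$ factor 2 approximation algorithm for metric inputs. Arutyunova et al. [2024] later approximated the trade-off between separation and other clustering objectives.

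With the weights 1 and 1/2 used in the reduction of Wang and Chen, it is easy to see that the factor 2 is optimal in the worst case. The more informative question is whether it can be improved on inputs that have a clear clustering. The standard model for such inputs is *stability*, also called *perturbation resilience* [Bilu & Linial, 2012]. For center-based objectives, exact algorithms were obtained for stability 3 [Awasthi et al., 2012], then $1+\sqrt2$ [Balcan & Liang, 2016], and then 2 [Angelidakis et al., 2017]. The closest work to ours is that of Balcan, Haghtalab and White [2016]. They showed that the threshold for $k$-center is exactly 2 unless NP = RP.

MRSD is not center-based, and we know of no earlier stability result for it. Carrying over the arguments of Balcan et al. places its threshold between $\sqrt2$ and 2. The gap arises because a perturbation can act on the numerator and the denominator at once.

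In this paper, we close this gap for every $k$. Put

$$\gamma_*=\sqrt{1+\sqrt3},\qquad \gamma_3=\sqrt2,\qquad \gamma_k=\gamma_*\quad(k\ge4).$$

For metric inputs and $k\ge3$ we prove the following.

- For every $\gamma<\gamma_k$, beating the factor 2 on $\gamma$-stable instances in polynomial time implies NP = RP (Theorem 3.1). For $\gamma<\gamma_*$ and $k$ part of the input, this also holds in the Manhattan plane (Theorem 3.2).
- Every $\gamma_k$-stable instance can be solved exactly in polynomial time (Theorems 4.1 and 4.2). For $k\ge4$ the unmodified algorithm of Wang and Chen does this, even if stability is assumed only for perturbations that are metrics.

Thus, unless NP = RP, for $k\ge4$ their algorithm has the best possible approximation guarantee at every level of stability.

The constant $\gamma_*$ comes from two separate reasons why an instance can be easy. Let $\sigma$ be the optimal ratio. If $\sigma\le\gamma^2-2$, stability forces the optimum to be the single-linkage partition. If $\sigma\ge2/\gamma^2$, it forces farthest-point clustering to find the optimum. The two ranges cover every $\sigma$ exactly when $\gamma^4-2\gamma^2-2\ge0$. For smaller $\gamma$, we build hard instances whose ratio lies between the two ranges.

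Section 2 gives the definitions. Section 3 proves the lower bounds and Section 4 the matching upper bounds. Section 5 compares the result with single-linkage clustering, and Section 6 concludes.

## 2. Preliminary and Problem Formulation

Let $V$ be a set of $n$ objects with a metric $d$, and let $2\le k<n$. Let $\wp$ be the set of partitions of $V$ into exactly $k$ non-empty clusters. A partition *joins* a pair of objects if they lie in the same cluster, and *separates* it otherwise.

**Definition 2.1.** For $P\in\wp$, the *split* $s(P)$ is the smallest distance of a separated pair, and the *diameter* $d(P)$ is the largest distance of a joined pair. MRSD asks to maximize $r(P)=s(P)/d(P)$ over $\wp$. An algorithm *beats the factor 2* if it returns a partition whose ratio is strictly more than half the optimum.

Let $G_t$ be the graph on $V$ whose edges are the pairs at distance less than $t$. Then $s(P)\ge t$ if and only if every cluster of $P$ is a union of components of $G_t$.

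**Definition 2.2.** A *$\gamma$-perturbation* is a symmetric function $d'$ with $d\le d'\le\gamma d$. An instance is *$\gamma$-stable* if one partition $P^*$ is the unique optimum under every $\gamma$-perturbation. It is *metrically $\gamma$-stable* if this holds for every $\gamma$-perturbation that is a metric.

Stability implies metric stability, and both become stronger as $\gamma$ grows. We write $s'(P)$, $d'(P)$ and $r'(P)$ for the values under $d'$. For every $P$,

$$r(P)/\gamma\le r'(P)\le\gamma\, r(P).\tag{1}$$

Like Balcan et al. [2016], we reduce from problems with a unique solution. Valiant and Vazirani [1986] showed that NP = RP if formulas with exactly one satisfying assignment can be distinguished from unsatisfiable ones in randomized polynomial time. Satisfiability has reductions that preserve the number of solutions to two problems:

- graph 3-coloring, with colorings counted up to renaming of the colors [Barbanchon, 2004];
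- exact cover by 3-element sets with a planar element–set incidence graph, abbreviated planar X3C [Hunt et al., 1998, Theorems 3.2 and 3.8].

Proposed solutions to both problems can be checked, so these results give the following.

**Lemma 2.1.** Suppose that a polynomial-time algorithm finds the 3-coloring of every uniquely 3-colorable graph, or the exact cover of every planar X3C instance that has exactly one. Then NP = RP.

Here and in Section 3, algorithms may be randomized with success probability at least 1/2.

## 3. The Hardness of Stable MRSD

We begin with a sufficient condition for stability.

**Lemma 3.1.** Let $\gamma\ge1$, $1/2\le\sigma<1$ and $\gamma^2<2+\sigma$. Let $P^*\in\wp$ have $d(P^*)=1$ and $s(P^*)=\sigma$. Suppose that every other $Q\in\wp$ satisfies one of the following conditions.

(a) $r(Q)\le\sigma/(2+\sigma)$. This holds in particular if $r(Q)\le1/5$.

(b) $\gamma^2\sigma<2$, $d(Q)\ge2$, and $Q$ separates every pair at distance less than 1 that $P^*$ separates.

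Then the instance is $\gamma$-stable with optimum $P^*$, and $r(Q)\le r(P^*)/2$ for all $Q\ne P^*$.

**Proof.** Fix a $\gamma$-perturbation $d'$. In case (a), inequality (1) gives

$$r'(Q)\le\frac{\gamma\sigma}{2+\sigma}<\frac{\sigma}{\gamma}\le r'(P^*).$$

In case (b), consider the pairs that $P^*$ separates and whose $d$-distance is less than 1. Let $J$ be the least value of $d'$ on these pairs. One of them has $d$-distance $\sigma$, so $J\le\gamma\sigma$. We have $s'(Q)\le J$, $s'(P^*)\ge\min\{J,1\}$, $d'(Q)\ge2$ and $d'(P^*)\le\gamma$. Since $\gamma<2$,

$$\frac{r'(Q)}{r'(P^*)}\le\max\{1,J\}\cdot\frac\gamma2\le\frac{\max\{\gamma,\gamma^2\sigma\}}2<1.$$

Finally, $r(Q)\le\sigma/2$ in both cases, because in case (b) we have $s(Q)\le\sigma$. □

For $1\le\gamma<\gamma_*$ we fix a rational number $\sigma$ with

$$\max\{1/2,\ \gamma^2-2\}<\sigma<\min\{1,\ 2/\gamma^2\}.\tag{2}$$

Such a number exists because $\sqrt3-1$ satisfies these strict inequalities.

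### 3.1 A Fixed Number of Clusters

Let $H$ be a graph with at least four vertices, and let $k\ge4$. For each $x\in V(H)\cup\{*\}$ we create a *rod* of six objects $(x,h)$, where $h\in\{0,\frac15,\dots,1\}$. The rod of $*$ is the *stem*. The object $(x,1)$ is the *tip* of its rod. Define

$$d\big((x,h),(y,h')\big)=\begin{cases}|h-h'| & \text{if } x=y,\\ h+\sigma+h' & \text{if exactly one of } x,y \text{ is } *,\\ 1 & \text{if } x,y \text{ are distinct and non-adjacent in } H,\\ 1+\min\{h,h'\} & \text{if } x,y \text{ are adjacent in } H.\end{cases}$$

We also add $k-4$ *isolated objects*, each at distance 3 from every other object.

**Lemma 3.2.** The function $d$ is a metric.

**Proof.** All distances are at most 3, so triples containing an isolated object satisfy the triangle inequality. So do triples on one rod.

Suppose that $p,p'$ lie on one rod and $q$ lies on another. The definition gives $|d(p,q)-d(p',q)|\le d(p,p')$. Also $d(p,p')\le1\le2\sigma\le d(p,q)+d(q,p')$.

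For objects on the rods of three different vertices, all three distances lie in $[1,2]$.

It remains to consider $(*,g)$, $(x,h)$ and $(y,h')$ with distinct vertices $x,y$. The two distances from the stem object differ by $|h-h'|\le1\le d((x,h),(y,h'))$. Their sum is at least $2\sigma+h+h'\ge1+\min\{h,h'\}$. □

**Lemma 3.3.** Let $H$ be uniquely 3-colorable. Let $P^*$ consist of the stem, the isolated objects as singletons, and the union of the rods of each color class. Then the instance is $\gamma$-stable with optimum $P^*$, and $r(Q)\le r(P^*)/2$ for all $Q\ne P^*$.

**Proof.** All three color classes are non-empty, since otherwise dividing a class would give a second coloring. So $P^*\in\wp$, with $d(P^*)=1$ and $s(P^*)=\sigma$.

Let $Q\ne P^*$. The pairs at distance at most $\sigma$ form a graph with only $k-3$ components, so $s(Q)\le\sigma$. The tips and the isolated objects are at least $k+1$ objects at mutual distance at least 1, so $d(Q)\ge1$. We check the hypothesis of Lemma 3.1 in three cases.

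If $Q$ divides a rod, then $s(Q)\le1/5$, and (a) holds.

Suppose that $Q$ divides no rod, but the stem or an isolated object shares its cluster with something else. The tip of the stem is at distance $2+\sigma$ from every other tip. Hence $d(Q)\ge2+\sigma$, and (a) holds.

In the remaining case, the stem and each isolated object are clusters of $Q$, and the other three clusters partition $V(H)$. This partition differs from the unique coloring, so it joins two adjacent vertices. Their tips are at distance 2. Every pair at distance less than 1 that $P^*$ separates has exactly one object in the stem, so $Q$ separates it too. By (2), condition (b) holds. □

**Theorem 3.1.** Fix $k\ge3$ and $1\le\gamma<\gamma_k$. Unless NP = RP, no polynomial-time algorithm beats the factor 2 on all $\gamma$-stable metric instances of MRSD with $k$ clusters.

**Proof.** Let $H$ be uniquely 3-colorable, with at least four vertices. For $k\ge4$, Lemma 3.3 shows that such an algorithm returns $P^*$, which reveals the coloring.

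For $k=3$ we use the instance of Wang and Chen [2012], scaled by 2. The objects are the vertices of $H$. Adjacent vertices are at distance 2, and all other pairs are at distance 1. The coloring $P^*$ has $r(P^*)\ge1$.

Any other $Q\in\wp$ joins two adjacent vertices, so $d(Q)=2$. It also divides a color class, since a coarsening of $P^*$ with three clusters equals $P^*$. So $s(Q)=1$ and $r(Q)=1/2$. By (1), $r'(Q)\le\gamma/2<1/\gamma\le r'(P^*)$ whenever $\gamma<\sqrt2$. Thus the instance is $\gamma$-stable, and the algorithm again returns $P^*$.

In both cases Lemma 2.1 applies. □

### 3.2 The Manhattan Plane

The map $(x,y)\mapsto(x+y,x-y)$ is an isometry from the Manhattan plane onto the plane with the maximum norm. We therefore use the maximum norm in this subsection.

The next lemma is a planar reduction in the style of Dyer and Frieze [1986] and Feder and Greene [1988]. We give the details because the partition must be unique.

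**Lemma 3.4.** From a planar X3C instance with exactly one exact cover, we can compute in polynomial time a set $S\subset\mathbb Z^2$ and an integer $K>4$ with the following properties. The set $S$ has exactly one partition into $K$ parts of diameter at most 1. Each part has at least two points, and the exact cover can be read from the partition.

**Proof.** *Bounding the degrees.* Suppose that an element $a$ lies in more than three sets. Choose two of them that are consecutive around $a$ in a planar embedding. Replace $a$ by $a_1$ in these two sets and by $a_2$ in the others. Add new elements $b,c$ and new sets $\{a_1,b,c\}$ and $\{a_2,b,c\}$.

Every exact cover uses exactly one of the new sets. Hence exact covers correspond bijectively before and after this step. Planarity is preserved, $a_1$ lies in three sets, and $a_2$ lies in fewer sets than $a$ did. By repeating the step, we may assume that the incidence graph has maximum degree 3.

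*The graph $\Gamma$.* Replace each set by a triangle, with one corner for each of its elements. Connect each corner to the vertex of its element by a path, called a *wire*, with an odd number of edges and at least three of them.

Give the corners weight 1, and alternate the weights 1 and 2 along each wire. Element vertices then have weight 2. Every clique of $\Gamma$ has weight at most 3, with equality exactly for the triangles and the wire edges. Let $K$ be one third of the total weight. A partition into $K$ cliques is then the same as a partition into triangles and wire edges.

In such a partition, the edges used on a wire alternate. So they cover either both ends of the wire or neither. For each set, either its triangle is a part and none of its wires covers an end, or all three of its wires cover their ends. Each element vertex is covered by exactly one wire. Hence these partitions correspond bijectively to exact covers.

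*Placing $\Gamma$ in the plane.* We find $S\subset\mathbb Z^2$ whose pairs at distance 1 form such a graph $\Gamma$. A planar graph of maximum degree at most 4 can be drawn in polynomial time on a grid of polynomial size, with vertices at grid points and edges as internally disjoint paths along grid lines [Tamassia & Tollis, 1989]. Draw the incidence graph in this way.

Sample each used unit segment at spacing $1/10$, and apply the map $(x,y)\mapsto10(x+y,x-y)$. The samples become lattice points on diagonal lines. Two of them are at distance 1 if they are consecutive on a segment, and at distance at least 2 otherwise.

Now take a set vertex as the origin. After a rotation by a multiple of $90^\circ$, its three paths leave in the directions $(-1,-1)$, $(-1,1)$ and $(1,-1)$. Replace the point $(-1,1)$ by $(0,1)$ and $(-1,2)$. Replace the point $(1,-1)$ by $(1,0)$ and $(2,-1)$. The points $(0,0)$, $(0,1)$, $(1,0)$ now form a triangle, and the three wires begin as follows:

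$$\begin{aligned}&(0,0),\ (-1,-1),\ (-2,-2),\ (-3,-3),\dots\\ &(0,1),\ (-1,2),\ (-2,2),\ (-3,3),\dots\\ &(1,0),\ (2,-1),\ (2,-2),\ (3,-3),\dots\end{aligned}$$

No other pair of these points is at distance 1.

Finally, if a wire has an even number of edges, take the midpoint $p$ of one of its segments. After a rotation, the segment has direction $(1,1)$. Replace $p$ by $p-(0,1)$ and $p+(1,0)$. This adds one edge to the wire and creates no other adjacency.

Changes made at different places are at distance at least 2 from each other, so the resulting set $S$ realizes $\Gamma$. Every wire has at least ten edges, so $K>4$. □

**Theorem 3.2.** Fix $1\le\gamma<\gamma_*$. Unless NP = RP, no polynomial-time algorithm beats the factor 2 on all $\gamma$-stable instances of MRSD in the Manhattan plane, where $k$ is part of the input.

**Proof.** Take $S$ and $K$ from Lemma 3.4 and $\sigma$ from (2). On a horizontal line at distance at least 5 from $S$, place four rods in a row. Each rod is a unit segment sampled at spacing $1/5$, and consecutive rods are separated by gaps of length $\sigma$. Put $k=K+4$.

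Let $P^*$ consist of the four rods and the unique partition of $S$. Then $d(P^*)=1$ and $s(P^*)=\sigma$.

Let $Q\ne P^*$. The pairs at distance at most 1 form a graph with at most $K+1$ components, so $s(Q)\le1$. Since $|S|\ge2K>k$, we also have $d(Q)\ge1$. Therefore $r(Q)\le1/5$ in each of the following cases:

- $Q$ divides a rod, so that $s(Q)\le1/5$;
- a cluster meets both $S$ and a rod, so that $d(Q)\ge5$;
- all four rods share a cluster, so that $d(Q)\ge4+3\sigma>5$.

Otherwise, the rods form two, three or four clusters of their own. If they form two or three, then $s(Q)\le\sigma$ and $d(Q)\ge2+\sigma$, so condition (a) of Lemma 3.1 holds.

If they form four, then $Q$ partitions $S$ into $K$ clusters differently from $P^*$. Distances in $S$ are integers, so $d(Q)\ge2$. Every pair at distance less than 1 that $P^*$ separates lies on two different rods, so (b) holds.

By Lemma 3.1 the instance is $\gamma$-stable, and an algorithm that beats the factor 2 returns $P^*$. Lemma 2.1 completes the proof. □

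## 4. The Matching Algorithms

In this section and the next, $P^*$ is the optimum of a stable or metrically stable instance. For the analysis we scale $d$ so that $d(P^*)=1$, and we write $\sigma=s(P^*)$.

We use one family of perturbations. Capping the distances inside the clusters of a competing partition is an idea of Balcan et al. [2016]. Passing to shortest paths is as in Angelidakis et al. [2017]. To act on the split as well, we leave one pair unchanged.

Suppose that $Q\in\wp$ joins a pair $u,v$ that $P^*$ separates. Put $w=d(u,v)$ and choose $T\ge\max\{\gamma,d(Q)\}$. Define

$$\ell(x,y)=\begin{cases}w&\text{if }\{x,y\}=\{u,v\},\\ \min\{\gamma d(x,y),T\}&\text{for every other pair joined by }Q,\\ \gamma d(x,y)&\text{for every pair separated by }Q.\end{cases}$$

Let $d'$ be the shortest-path metric of $\ell$. Then $d\le d'\le\ell\le\gamma d$.

**Lemma 4.1.** (a) If the instance is $\gamma$-stable, then $\gamma^2s(Q)<wT$.

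(b) If it is metrically $\gamma$-stable, then $\gamma\,s(Q)\,d'(P^*)<wT$.

(c) For every pair $x,y$ joined by $P^*$,
$$d'(x,y)\ge\min\{\gamma d(x,y),\ w+\gamma\lambda(x,y)\},$$
where $\lambda(x,y)=\min\{d(x,u)+d(v,y),\ d(x,v)+d(u,y)\}$. Consequently,
$$d'(P^*)\ge\min\big\{\gamma,\ w+\gamma\max\{\sigma,1-w\}\big\}.\tag{3}$$

**Proof.** Under both $\ell$ and $d'$, the diameter of $Q$ is at most $T$ and the split of $P^*$ is at most $w$. The split of $Q$ is at least $\gamma s(Q)$, because a path between two clusters of $Q$ uses a pair that $Q$ separates. Now $r'(Q)<r'(P^*)$ gives (b). Under $\ell$ the diameter of $P^*$ is $\gamma$, since $T\ge\gamma$. The same comparison then gives (a).

For (c), take a shortest simple path from $x$ to $y$. If it uses an edge of length $T$, its length is at least $\gamma\ge\gamma d(x,y)$. Otherwise, each of its edges other than $uv$ is stretched by exactly $\gamma$. Its length is then at least $\gamma d(x,y)$ if it avoids $uv$, and at least $w+\gamma\lambda(x,y)$ if it uses $uv$.

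At least one of $u,v$ lies outside the cluster of $x$ and $y$, so $\lambda(x,y)\ge\sigma$. Also $\lambda(x,y)\ge d(x,y)-w$. Taking a joined pair with $d(x,y)=1$ gives (3). □

**Definition 4.1.** The partition $P^*$ is *chained* if its clusters are exactly the components of $G_\sigma$.

**Lemma 4.2.** Suppose that $P^*$ is not chained. Let $C_1,C_2$ be distinct clusters of $P^*$ containing objects $u\in C_1$ and $v\in C_2$ with $d(u,v)=\sigma$. Then $\sigma\le1$, and some $Q\in\wp$ joins $u,v$ and has $s(Q)\ge\sigma$. Each cluster of $Q$ lies in a cluster of $P^*$ or in $C_1\cup C_2$. In particular, $d(Q)\le2+\sigma$.

**Proof.** Some cluster of $P^*$ contains two components of $G_\sigma$, so $\sigma\le1$. Divide this cluster into one component and the rest. Among the resulting $k+1$ parts, merge the two that contain $u$ and $v$. □

### 4.1 An Exact Algorithm for Three Clusters

**Lemma 4.3.** In a $\sqrt2$-stable instance, either $P^*$ is chained or some two objects are at distance more than 2.

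**Proof.** Suppose that neither holds. Apply Lemma 4.1(a) to the partition $Q$ of Lemma 4.2, with $w=\sigma$ and $T=2$. It gives $2\sigma\le2s(Q)<2\sigma$, a contradiction. □

No object can be within distance 1 of both objects of such a distant pair. When $k=3$, this leaves each object at most two possible clusters. Figure 1 uses this observation.

```
Algorithm: Stable_Tripartition
(z, z') ← a farthest pair of objects;
for each distance t such that G_t has at least three components
    if G_t has exactly three components, record them;
    for each distance D with 2D < d(z, z')
        Give each component X of G_t a list of colors containing
            1, if every object of X is within D of z,
            2, if every object of X is within D of z',
            3, always;
        Seek a coloring of the components from their lists in which
            objects at distance more than D get different colors;
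        if one exists, refine its color classes to exactly three
            non-empty unions of components, and record them;
return the recorded partition with the largest ratio;
```

*Figure 1.* An exact algorithm for $\sqrt2$-stable instances with $k=3$.

**Theorem 4.1.** *Stable_Tripartition* runs in polynomial time and returns $P^*$ on every $\sqrt2$-stable metric instance with $k=3$.

**Proof.** Since $2D<d(z,z')$, no list contains both 1 and 2. Coloring from lists of size at most two is an instance of 2-SAT, with one variable per component [Edwards, 1986]. So the runtime is polynomial.

If $P^*$ is chained, it is recorded at $t=\sigma$. Otherwise $d(z,z')>2$ by Lemma 4.3, so the values $t=\sigma$ and $D=1$ are tried. A valid coloring exists for these values: give color 1 to the cluster of $z$, color 2 to the cluster of $z'$, and color 3 to the third cluster. The recorded partition has split at least $\sigma$ and diameter at most 1. It is therefore optimal, and so it equals $P^*$. □

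### 4.2 Exactness of the Algorithm of Wang and Chen

In this subsection $\gamma=\gamma_*$, and the instance is metrically $\gamma$-stable. We use the identities

$$\gamma^2(\sqrt3-1)=2,\qquad \gamma^2=2+(\sqrt3-1).$$

**Lemma 4.4.** Suppose that $\sigma\ge\sqrt3-1$. Let $Q\in\wp$ have $s(Q)\ge\sigma$ and $d(Q)\le2$. Then every pair at distance at most 1 that $Q$ joins is also joined by $P^*$.

**Proof.** Suppose that $P^*$ separates such a pair. Its distance $w$ satisfies $\sigma\le w\le1$. Take $T=2$. Since $\sigma>2/3$ and $\gamma<2$, we have $w+\gamma\sigma\ge(1+\gamma)\sigma\ge\gamma$. So (3) gives $d'(P^*)\ge\gamma$. Lemma 4.1(b) now gives $2\le\gamma^2\sigma<2w\le2$, a contradiction. □

**Lemma 4.5.** If $\sigma\le\sqrt3-1$, then $P^*$ is chained.

**Proof.** Suppose not, and take $u,v,C_1,C_2$ and $Q$ from Lemma 4.2. Let $T=\max\{2,d(Q)\}$, so that $T\le2+\sigma\le\gamma^2$. Since $w=\sigma\le s(Q)$, Lemma 4.1(b) gives $\gamma\,d'(P^*)<T$. We contradict this in each of three cases.

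*Case 1: $T=2$.* The expression $\sigma+\gamma\max\{\sigma,1-\sigma\}$ is smallest at $\sigma=1/2$. So (3) gives $\gamma\,d'(P^*)\ge\gamma(1+\gamma)/2>2$.

*Case 2: $T>2$ and $\sigma\ge(2-\sqrt3)T$.* We have $\gamma(1+\gamma)>2+\sqrt3=1/(2-\sqrt3)$. So (3) gives

$$\gamma\,d'(P^*)\ge\min\{\gamma^2,\ \gamma(1+\gamma)\sigma\}\ge T.$$

*Case 3: $T>2$ and $\sigma<(2-\sqrt3)T$.* The diameter of $Q$ is attained by some $z\in C_1$ and $z'\in C_2$. Since $T\le d(z,u)+\sigma+d(v,z')$, we may assume by symmetry that $d(z,u)\ge(T-\sigma)/2$.

Moreover, $d(z,v)\ge T-d(v,z')>1\ge d(z,u)$. Hence $\lambda(z,u)\ge d(z,u)$, and Lemma 4.1(c) gives $d'(z,u)\ge\gamma d(z,u)$. Therefore

$$\gamma\,d'(P^*)\ge\frac{\gamma^2(T-\sigma)}2>\frac{\gamma^2(\sqrt3-1)}2\,T=T.\qquad\square$$

Figure 2 restates the algorithm of Wang and Chen [2012] in terms of components. For distinct components $X$ and $Y$, let $\rho(X,Y)$ be the largest distance between an object of $X$ and an object of $Y$.

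```
Algorithm: MRSD_Multipartition (Wang and Chen)
t ← 0;
while the pairs at distance at most t form at least k components
    Choose any component as the first representative;
    Until there are k representatives, add a component that is
        farthest, under ρ, from its nearest representative;
    Assign every other component to its nearest representative;
    Record the resulting partition P;
    t ← s(P);
return the recorded partition with the largest ratio;
```

*Figure 2.* The $O(n^3)$ factor 2 approximation algorithm.

**Theorem 4.2.** For every $k$, *MRSD_Multipartition* returns $P^*$ on every metrically $\gamma_*$-stable instance. This holds for any choice of first representatives and any way of breaking ties.

**Proof.** The value $t$ strictly increases through the finitely many distances, and the loop continues while $t<\sigma$. So some iteration starts with $t<\sigma$ and records a partition $Q$ with $s(Q)\ge\sigma$. Since $P^*$ is the unique optimum, it suffices to show that $Q=P^*$.

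If $\sigma\le\sqrt3-1$, then $P^*$ is chained by Lemma 4.5. So $Q$ is a coarsening of $P^*$. Both have $k$ clusters, and hence they are equal.

Now let $\sigma\ge\sqrt3-1$. Every component in this iteration lies inside a cluster of $P^*$. We apply the argument of Gonzalez [1985]. Let $X$ be a component that is not a representative, and let $\delta$ be its $\rho$-distance to the nearest representative. By the selection rule, $X$ and the $k$ representatives are at mutual $\rho$-distance at least $\delta$. Two of them lie in the same cluster of $P^*$, so $\delta\le1$.

Choose one object in each representative. Every object of a cluster of $Q$ is then within distance 1 of the chosen object of that cluster. Thus $d(Q)\le2$. By Lemma 4.4, each object lies in the same cluster of $P^*$ as its chosen object. So $Q$ is a refinement of $P^*$, and again the two are equal. □

## 5. Comparison with Single-Linkage Clustering

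Wang and Chen [2012] observed in experiments that their algorithm suffers less from chaining than single-linkage clustering does. Stability gives a precise form of this advantage, because single-linkage needs a strictly larger $\gamma$.

**Theorem 5.1.** Single-linkage clustering returns $P^*$ on every $\sqrt3$-stable metric instance. For every $1\le\gamma<\sqrt3$, it fails to do so on some $\gamma$-stable instance on the real line with $k=4$.

**Proof.** Let the instance be $\sqrt3$-stable. If $P^*$ is not chained, the partition $Q$ of Lemma 4.2 has $d(Q)\le3$. Lemma 4.1(a) with $w=\sigma$ and $T=3$ then gives $3\sigma<3\sigma$. So $P^*$ is chained, and single-linkage returns it.

For the second claim, choose $\sigma\in[1/2,1)$ with $\gamma^2<2+\sigma$. Take the three rods $[0,1]$, $[1+\sigma,2+\sigma]$ and $[2+2\sigma,3+2\sigma]$, sampled at spacing $1/5$, and the two points 10 and 11. Let $P^*$ consist of the three rods and $\{10,11\}$.

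The five points $0,\ 1,\ 2+\sigma,\ 3+2\sigma,\ 10$ show that every $Q\in\wp$ has $d(Q)\ge1$. So $r(Q)\le1/5$ if $Q$ divides a rod. Any other $Q\ne P^*$ merges one rod with exactly one other rod or point. Then $s(Q)\le\sigma$ and $d(Q)\ge2+\sigma$.

By Lemma 3.1, the instance is $\gamma$-stable with optimum $P^*$. However, single-linkage merges two rods before it joins 10 and 11. □

## 6. Conclusion

For metric inputs, and unless NP = RP, the best polynomial-time approximation factor for $\gamma$-stable MRSD takes only two values. It is 2 below a threshold and 1 from that threshold on. The threshold is $\sqrt2$ for three clusters and $\sqrt{1+\sqrt3}$ for four or more. The latter value is also the threshold in the Manhattan plane when $k$ is part of the input.

Two questions remain open. For $k=3$ under metric stability, our results only place the threshold between $\sqrt2$ and $\sqrt{1+\sqrt3}$. For Euclidean inputs our algorithms apply, but our lower bounds do not, and the thresholds may be smaller.

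## References

Angelidakis, H., Makarychev, K., and Makarychev, Y. Algorithms for stable and perturbation-resilient problems. *STOC*, 2017.

Arutyunova, A., Eube, J., Röglin, H., Schmidt, M., Sturm, S., and Wargalla, J. Approximately Pareto-optimal solutions for bi-objective k-clustering problems. *NeurIPS*, 2024.

Awasthi, P., Blum, A., and Sheffet, O. Center-based clustering under perturbation stability. *Information Processing Letters*, 112, 2012.

Balcan, M.-F., Haghtalab, N., and White, C. k-center clustering under perturbation resilience. *ICALP*, 2016. Extended version: arXiv:1505.03924.

Balcan, M.-F. and Liang, Y. Clustering under perturbation resilience. *SIAM Journal on Computing*, 45, 2016.

Barbanchon, R. On unique graph 3-colorability and parsimonious reductions in the plane. *Theoretical Computer Science*, 319, 2004.

Bilu, Y. and Linial, N. Are stable instances easy? *Combinatorics, Probability and Computing*, 21, 2012.

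Delattre, M. and Hansen, P. Bicriterion cluster analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2, 1980.

Dunn, J. C. Well-separated clusters and optimal fuzzy partitions. *Journal of Cybernetics*, 4, 1974.

Dyer, M. E. and Frieze, A. M. Planar 3DM is NP-complete. *Journal of Algorithms*, 7, 1986.

Edwards, K. The complexity of colouring problems on dense graphs. *Theoretical Computer Science*, 43, 1986.

Feder, T. and Greene, D. Optimal algorithms for approximate clustering. *STOC*, 1988.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

Hunt III, H. B., Marathe, M. V., Radhakrishnan, V., and Stearns, R. E. The complexity of planar counting problems. *SIAM Journal on Computing*, 27, 1998. arXiv:cs/9809017.

Tamassia, R. and Tollis, I. G. Planar grid embedding in linear time. *IEEE Transactions on Circuits and Systems*, 36, 1989.

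Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

Wang, J. and Chen, J. Clustering to maximize the ratio of split to diameter. *ICML*, 2012. arXiv:1206.4605.
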